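\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title[Frame design for consistent reconstruction]{Frame design for consistent reconstruction: \\ a Cram\'er--Rao inequality for uniform noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal $x\in\R^d$ is measured against $N$ unit vectors, with independent errors that are uniform on $[-\delta,\delta]$. We ask how the vectors should be chosen. For every choice, we prove that the minimax mean squared error is at least $(12/\pi^2)\,\delta^2d^3/(N+Cd)^2$, where $12/\pi^2=1.2158\ldots$. For independent uniformly distributed vectors, we prove that it is asymptotic to $\kappa\,\delta^2d^3/N^2$ as $d$ and $N/d$ tend to infinity, where $\kappa=1.2258\ldots$. Random frames are therefore within $0.83$ percent of optimal among all frames, whereas some tight frames are $63$ percent worse than random ones. The lower bound is a Cram\'er--Rao inequality for noise densities with jumps. For log-concave noise with a single jump it is attained, which solves the design problem exactly: repeated orthonormal bases are optimal, asymptotically in general and in finite samples for exponential noise. We also show that, under uniform noise, adaptive measurements beat every fixed frame, but only by a bounded factor.
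\end{abstract}

\maketitle

\section{Introduction}

Let $\Phi=\{\varphi_n\}_{n=1}^N$ be a frame for $\R^d$, that is, a spanning set of nonzero vectors. A signal $x\in\R^d$ is observed through
\begin{equation}\label{model}
q_n=\langle x,\varphi_n\rangle+\epsilon_n,\qquad 1\le n\le N,
\end{equation}
where the $\epsilon_n$ are independent and uniform on $[-\delta,\delta]$. This is the output of a subtractively dithered quantizer with step $2\delta$. The data confine $x$ to the polytope
\[
Q_N=\{z\in\R^d:\ |\langle z,\varphi_n\rangle-q_n|\le\delta \text{ for all } n\},
\]
whose points are called \emph{consistent reconstructions}. Powell and Whitehouse \cite{PW} studied the error $W_N=\max_{z\in Q_N}\|z-x\|$ when the $\varphi_n$ are drawn independently from the sphere $\mathbb S^{d-1}$. For the uniform distribution and $N\ge Cd\log d$, they proved that $\E W_N^2\le C\delta^2d^3/N^2$. The leading constant in their estimate is $2e^{12}$, and their lower bound has order $\delta^2d/N^2$.

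This paper addresses the design question behind such bounds: \emph{which frame should one use, and how small can the error be made?} Define
\[
R(\Phi)=\inf_{\widetilde x}\ \sup_{x\in\R^d}\E\|\widetilde x-x\|^2,
\qquad
R(d,N)=\inf_{\varphi_1,\dots,\varphi_N\in\mathbb S^{d-1}}R(\Phi).
\]
The first infimum is over all estimators. It is attained by a consistent reconstruction, namely the centroid of $Q_N$.

For linear reconstruction the design question has a classical answer: the optimal frames are the unit-norm tight frames, and these are all equally good \cite{GKK}. For smooth noise, the Cram\'er--Rao inequality leads to the same answer at high redundancy. Uniform noise has infinite Fisher information, so that inequality gives nothing. The quantity $R(\Phi)$ is the expected moment of inertia of a random polytope, and it is not determined by the frame operator.

\subsection*{Overview and main results}
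Our first main result, Theorem \ref{thm-lower}, is a replacement for the Cram\'er--Rao inequality. For every frame with $\|\varphi_n\|\le1$, the error covariance $\Sigma$ of the optimal estimator satisfies
\begin{equation}\label{cr}
\tr\Sigma^{-1/2}\le\frac{\pi}{\sqrt{12}\,\delta}\Big(\sum_{n=1}^N\|\varphi_n\|+Cd\Big),
\end{equation}
with an absolute constant $C$. Our second main result, Theorem \ref{thm-random}, finds the exact asymptotic error of the uniformly distributed frames of \cite{PW}, and shows that they nearly attain \eqref{cr}. With $\Psi$ the standard normal distribution function, put
\begin{equation}\label{kappa}
G=\int_\R\frac{\Psi'(t)^2}{\Psi(t)(1-\Psi(t))}\,dt=1.8063\ldots,\qquad \kappa=\frac4{G^2}.
\end{equation}
The two theorems give, as $d\to\infty$ and $N/d\to\infty$ at arbitrary rates,
\begin{equation}\label{sandwich}
1.2158\ldots=\frac{12}{\pi^2}\le\liminf\frac{N^2R(d,N)}{\delta^2d^3}
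\le\limsup\frac{N^2R(d,N)}{\delta^2d^3}\le\kappa=1.2258\ldots
\end{equation}
No frame, however structured, can improve on a random one by as much as one percent. Tightness alone is not enough, since a repeated orthonormal basis has constant $2$. We do not close the remaining gap in \eqref{sandwich}. We conjecture that $\kappa$ is the correct value.

The method applies to every log-concave noise density with jumps, and for one-sided noise it leaves no gap. If the density takes the values $a$ and $b$ at the two ends of its support, then the role of the Fisher information is played by
\begin{equation}\label{J}
J=a^2+b^2+\Big(\frac{\pi^2}3-2\Big)ab .
\end{equation}
Theorem \ref{thm-jump} shows that $R(d,N)\ge(1-o(1))d^3/(JN^2)$, with asymptotic equality whenever there is a single jump. For standard exponential noise, Theorem \ref{thm-exp} shows that $R(d,N)=d^3/N^2$ for every $d$ and every multiple $N$ of $d$. In these cases a repeated orthonormal basis is optimal.

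Finally, Theorem \ref{thm-adapt} allows $\varphi_n$ to depend on earlier measurements in \eqref{model}. The constant then drops to at most $2/3$, below that of every fixed frame, but it is never less than $12/(\pi e)^2$.

The main idea is as follows. Translation invariance forces the influences of the $N$ measurements on the posterior mean to add up to the identity matrix. Each influence turns out to be a covariance between $x$ and, essentially, the logit of a posterior rank. A rank is uniformly distributed whatever the shape of $Q_N$, so its logit has variance $\pi^2/3$. This is why the frame enters \eqref{cr} only through the lengths of its vectors.

Section \ref{sec-back} reviews earlier work and collects facts about log-concave measures. Section \ref{sec-one} computes the influence of one measurement. Section \ref{sec-lower} proves the lower bounds, Section \ref{sec-random} treats random frames, and Section \ref{sec-adapt} treats adaptive measurements.

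\section{Background and notation}\label{sec-back}

\subsection{Estimation and design with discontinuous noise}
Lower bounds of order $N^{-2}$ for quantized frame expansions were obtained by counting cells in \cite{TV,GVT}, and Rangan and Goyal \cite{RG} proved such a bound for \eqref{model}. Yi and Neykov \cite{YN} gave nonasymptotic upper bounds for consistent estimators, together with minimax lower bounds. Baccelli and O'Reilly \cite{BO} studied the related compression scheme given by isotropic Poisson hyperplanes in high dimension. These results do not identify the optimal constant over frames. Our contribution concerns that constant and the frames that achieve it, rather than the order $d^3/N^2$.

In fixed dimension, models with jumps have Poisson limit experiments in which Bayes estimators are efficient \cite{IH,CH}. The limiting risk has no closed form in general. Lin, Martin and Yang \cite{LMY} therefore proposed to design nonregular experiments by maximizing a Hellinger information, which bounds the risk from below up to a constant factor.

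The closest precedent for our approach concerns Gaussian noise. Mourtada \cite{M} used leave-one-out leverage scores, and the fact that leverages sum to $d$, to show that Gaussian covariates are nearly the most favorable among i.i.d.\ designs. Lemma \ref{lem-sum} is a nonlinear, matrix-valued version of that fact. Distribution-free comparisons between information gain and prediction error appear in \cite{HKS}.

The integral $G$ is familiar from the learning curve of the Bayes perceptron \cite{OH}. The value $\kappa$ is what one obtains by formally letting $N/d\to\infty$ in the replica formula, which Barbier et al.\ \cite{BKMMZ} proved for i.i.d.\ matrix entries and fixed $N/d$. We give a direct proof, by the cavity method, that covers unit vectors and every growth rate of $N/d$.

\subsection{Preliminaries and notation}
The letters $c,C$ denote positive absolute constants whose values may change. We write $\logit s=\log(s/(1-s))$. If $U$ is uniform on $(0,1)$, then
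\begin{equation}\label{logs}
\Var(\log U)=1,\qquad \Cov(\log U,\log(1-U))=1-\frac{\pi^2}6,\qquad \Var(\logit U)=\frac{\pi^2}3 .
\end{equation}
We use the following known results.

\begin{enumerate}
\item[(F1)] Marginals, convolutions, distribution functions and survival functions of log-concave densities are log-concave. A density equal to $e^{-\lambda\|x\|^2/2}$ times a log-concave function has covariance at most $\lambda^{-1}I$. See \cite{BL}.

\item[(F2)] If $y$ has a log-concave density $p$, distribution function $F$ and variance $\sigma^2$, then
\[
\frac c\sigma\min(F,1-F)\le p\le\frac1\sigma,\qquad \Pr[\,|y-\E y|\ge t\sigma\,]\le Ce^{-ct}.
\]
In particular $\|y-\E y\|_{L^4}\le C\sigma$. For $k=1,2$, a log-concave density on $\R^k$ with mean zero and identity covariance is at least $c$ on $[-c,c]^k$. See \cite{Bo,LV}.

\item[(F3)] If $X$ is log-concave with covariance $\Gamma$, then every smooth $g$ satisfies $\Var g(X)\le C(\tr\Gamma^2)^{1/2}\,\E\|\nabla g(X)\|^2$. See \cite{LeV}.

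\item[(F4)] Let $X,X'\in\R^d$ be i.i.d., and suppose that $\|X\|^2/d\to1$ and $\langle X,X'\rangle/d\to0$ in probability as $d\to\infty$. Let $\varphi$ be independent and uniform on $\mathbb S^{d-1}$. Then the conditional law of $\langle X,\varphi\rangle$ given $\varphi$ converges weakly, in probability, to $N(0,1)$. See \cite{DF,DZ}.
\end{enumerate}

The proofs use the prior $x\sim N(0,\lambda^{-1}I)$ with $\lambda>0$. The noise is allowed to have any log-concave density $f$, so every posterior is log-concave. Let $\widehat x(q)$ and $\Gamma(q)$ be the posterior mean and covariance, and put $\Sigma_\lambda=\E\,\Gamma(q)$. A Bayes risk is at most the minimax risk, so H\"older's inequality gives
\begin{equation}\label{holder}
R(\Phi)\ge\tr\Sigma_\lambda\ge d^3\big(\tr\Sigma_\lambda^{-1/2}\big)^{-2}.
\end{equation}
The next lemma records the classical optimality of Pitman's estimator \cite{P}.

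\begin{lemma}\label{lem-pitman}
For uniform noise, the error covariance $\Sigma$ of the centroid of $Q_N$ does not depend on $x$. Moreover, $\Sigma=\lim_{\lambda\to0}\Sigma_\lambda$ and $R(\Phi)=\tr\Sigma$.
\end{lemma}

\begin{proof}
The polytope $Q_N-x$ depends only on the noise, lies in a fixed ball, and has a law that is symmetric about the origin. Write $x=\lambda^{-1/2}g$ with $g$ standard normal. Then $\widehat x-x$ is the mean of the density proportional to $\exp(-\sqrt\lambda\langle g,z\rangle-\lambda\|z\|^2/2)$ on $Q_N-x$. As $\lambda\to0$, it converges boundedly to the centroid of $Q_N-x$. Thus $\Sigma_\lambda\to\Sigma$, while $\tr\Sigma_\lambda\le R(\Phi)\le\tr\Sigma$.
\end{proof}

\begin{example}[Repeated orthonormal basis]\label{ex-basis}
Let $N=kd$, and measure each coordinate $k$ times. Then $Q_N$ is a box whose center is the vector of midranges. A midrange has variance $2\delta^2/((k+1)(k+2))$, so
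\[
R(\Phi)=\frac{2\,\delta^2d^3}{(N+d)(N+2d)}.
\]
\end{example}

\section{The influence of one measurement}\label{sec-one}

Write $\partial_n$ for differentiation with respect to $q_n$.

\begin{lemma}\label{lem-sum}
Almost surely, $\sum_{n=1}^N(\partial_n\widehat x)\,\varphi_n^{T}=I-\lambda\Gamma$.
\end{lemma}

\begin{proof}
The posterior mean is a ratio of two Gaussian integrals, each containing the factor $\prod_nf(q_n-\langle x,\varphi_n\rangle)$. Since $f$ is bounded and has bounded variation, both integrals are Lipschitz in $q$. The vector $q$ has a density, so $\widehat x$ is almost surely differentiable at $q$. Replace each $q_n$ by $q_n+\langle h,\varphi_n\rangle$. By a change of variables, the new posterior mean is $h$ plus the mean of the old posterior tilted by $e^{-\lambda\langle h,x\rangle}$. Differentiate at $h=0$.
\end{proof}

To study one term of this sum, we condition on the other $N-1$ measurements. In the rest of this section, $u$ and $y$ are linear functionals of a log-concave random vector, and $q=y+\epsilon$ is a single measurement with independent noise. The variable $y$ has density $p$, distribution function $F$ and variance $\sigma^2>0$, and $Z=f*p$ is the density of $q$. Define
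\[
m(q)=\E[u\,|\,q],\qquad D(u)=\E\,m'(q),\qquad \beta=D(y).
\]
The \emph{influence} $D(u)$ is linear in $u$ and vanishes on constants. The number $\beta$ is the analogue of a leverage score.

\begin{lemma}\label{lem-D}
We have $\E|m'(q)|\le6\|f\|_\infty(\Var u)^{1/2}$, and
\begin{equation}\label{D}
D(u)=-\int mZ'=\Cov(u,\ell(y)),\qquad \ell(y)=-\int f(e)\,(\log Z)'(y+e)\,de .
\end{equation}
\end{lemma}

\begin{proof}
Let $M(q)=m(q)Z(q)=\E[uf(q-y)]$. The total variation of $f$ is $2\|f\|_\infty$. Hence $M$ is absolutely continuous, $\int|M'|\le2\|f\|_\infty\E|u|$, and $\int M'=0$. By Cauchy--Schwarz, $\E[|u|f(q-y)]\le\|u\|_{L^2}(\|f\|_\infty Z(q))^{1/2}$. Since $Z$ is unimodal and at most $\|f\|_\infty$,
\[
\int\E[|u|f(q-y)]\,\frac{|Z'(q)|}{Z(q)}\,dq\le4\|f\|_\infty\|u\|_{L^2}.
\]
Now integrate $Zm'=M'-mZ'$ and apply Fubini's theorem. This gives $D(u)=\E[u\,\ell(y)]$, and the same computation with $u=1$ gives $\E\,\ell(y)=0$. The bound on $\E|m'|$ follows on centering $u$.
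\end{proof}

For uniform noise, \eqref{D} becomes
\begin{gather}
D(u)=\frac1{2\delta}\,\E\big[m(y+\delta)-m(y-\delta)\big],\label{Dwindow}\\
\ell(y)=\frac1{2\delta}\log\frac{F(y)-F(y-2\delta)}{F(y+2\delta)-F(y)}.\label{ell}
\end{gather}
The constant in \eqref{cr} comes from the following lemma.

\begin{lemma}\label{lem-logit}
For uniform noise, $\Var\ell(y)\le\pi^2/(12\delta^2)$.
\end{lemma}

\begin{proof}
The function $2\delta\ell(y)=\log Z(y-\delta)-\log Z(y+\delta)$ is nondecreasing because $Z$ is log-concave. The function
\[
\logit F(y)-2\delta\ell(y)=-\log\Big(1-\frac{F(y-2\delta)}{F(y)}\Big)+\log\Big(1-\frac{1-F(y+2\delta)}{1-F(y)}\Big)
\]
is nondecreasing because $F$ and $1-F$ are log-concave. Thus $2\delta\ell(y)$ is a $1$-Lipschitz function of $\logit F(y)$. Since $F(y)$ is uniform, \eqref{logs} gives $\Var(2\delta\ell(y))\le\pi^2/3$.
\end{proof}

This bounds $D(u)$ by the variance of $u$ before the measurement. We need a bound by the variance after it.

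\begin{lemma}\label{lem-little}
For any log-concave noise density, $\Var m(q)\le C\|f\|_\infty\,\sigma\Var u$.
\end{lemma}

\begin{proof}
Center $u$ and $y$. First let the noise be uniform, and put $P(q)=F(q+\delta)-F(q-\delta)$. Then
\[
P(q)m(q)=\E[u;\,|y-q|\le\delta]=-\E[u;\,|y-q|>\delta].
\]
H\"older's inequality gives $Pm^2\le\|u\|_{L^4}^2\min(P,1-P)^{1/2}$. Also, $\min(P,1-P)$ is at most the probability that $|y|\ge\big||q|-\delta\big|$. By (F2),
\[
\Var m(q)=\frac1{2\delta}\int Pm^2\le\frac{C\sigma}{\delta}\Var u .
\]

A general $f$ is a mixture of the uniform distributions on the intervals $\{f\ge h\}$, $0<h<\|f\|_\infty$. The mixing density of $h$ is the length of $\{f\ge h\}$. Revealing $h$ can only increase the variance of the conditional mean. Apply the uniform case for each $h$ and integrate.
\end{proof}

\begin{proposition}\label{prop-one}
For uniform noise, $\beta\ge0$ and
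\[
D(u)^2\le\frac{\pi^2}{12\delta^2}\,(1+C\beta)\ \E\Var(u\,|\,q).
\]
\end{proposition}

\begin{proof}
Center $u$ and $y$.

\smallskip\noindent\emph{Step I.} We claim that
\begin{equation}\label{beta}
c\min(1,\sigma/\delta)\le\beta\le2 .
\end{equation}
For $u=y$, the numbers $m(y+\delta)$ and $m(y-\delta)$ are the conditional means of $p$ on $[y,y+2\delta]$ and $[y-2\delta,y]$. So \eqref{Dwindow} gives the upper bound. By (F2), an interval of length $2\delta$ has mass at most $\min(1,2\delta/\sigma)$. With $y'$ an independent copy of $y$, it follows that
\[
2\delta\beta\ge\frac{\E[\,y'-y;\ 0\le y'-y\le2\delta\,]}{\min(1,2\delta/\sigma)} .
\]
The density of $y'-y$ is at least $c/\sigma$ on $[0,c\sigma]$, which proves the lower bound.

\smallskip\noindent\emph{Step II.} Suppose that $\sigma\le c_0\delta$, where $c_0$ is a small absolute constant. Lemma \ref{lem-little} and \eqref{beta} give $\Var u\le(1+C\beta)\,\E\Var(u\,|\,q)$. The conclusion follows from \eqref{D} and Lemma \ref{lem-logit}.

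\smallskip\noindent\emph{Step III.} Suppose that $\sigma>c_0\delta$. Then $\beta\ge c$, so it suffices to prove $\delta^2D(u)^2\le C\,\E\Var(u\,|\,q)$. Write $u=\alpha y+\tau u'$, where $(y/\sigma,u')$ is log-concave with mean zero and identity covariance. If $u$ is a multiple of $y$, take $\tau=0$ and let $u'$ be an independent normal variable. By \eqref{beta} and Lemma \ref{lem-logit},
\[
\delta^2D(u)^2\le C(\alpha^2\delta^2+\tau^2).
\]

On the other hand, $\E\Var(u\,|\,q)=\inf_g\E(u-g(y+\epsilon))^2$. By (F2), this is at least $c$ times the same infimum computed with $(y/\sigma,u')$ uniform on a square $[-c_1,c_1]^2$, where $c_1$ is absolute. Under that law $u'$ is independent of $(y,q)$. Given $q$, the variable $y$ is uniform on an interval, whose length is at least $\min(c_1\sigma,\delta)\ge c\delta$ with probability at least $1/2$. The infimum is therefore at least $c(\alpha^2\delta^2+\tau^2)$.
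\end{proof}

\section{Lower bounds for general frames}\label{sec-lower}

We return to $N$ measurements. Let $\E_n$ denote expectation conditional on all measurements except the $n$th. Let $D_n$ and $\beta_n$ be the quantities of Section \ref{sec-one} for this conditional law, with $y=\langle x,\varphi_n\rangle$. Thus
\begin{equation}\label{Dn}
D_n(\langle x,\theta\rangle)=\E_n\langle\partial_n\widehat x,\theta\rangle,\qquad\theta\in\R^d .
\end{equation}
All of these expectations are finite by Lemma \ref{lem-D} and (F1).

\begin{lemma}\label{lem-master}
Suppose that $A_n\ge0$ is a function of the measurements other than $q_n$, and that for all $n$ and $\theta$,
\[
D_n(\langle x,\theta\rangle)^2\le A_n\ \E_n[\theta^T\Gamma\theta].
\]
Then
\[
\tr\Sigma_\lambda^{-1/2}\le d\sqrt\lambda+\sum_{n=1}^N\|\varphi_n\|\,(\E A_n)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\theta_n=\Sigma_\lambda^{-1/2}\varphi_n$. Multiply the identity of Lemma \ref{lem-sum} by $\Sigma_\lambda^{-1/2}$, and take the trace and the expectation. This gives
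\[
\tr\Sigma_\lambda^{-1/2}-\lambda\tr\Sigma_\lambda^{1/2}=\sum_n\E\,D_n(\langle x,\theta_n\rangle)
\le\sum_n(\E A_n)^{1/2}\,(\theta_n^T\Sigma_\lambda\theta_n)^{1/2}.
\]
Here $\theta_n^T\Sigma_\lambda\theta_n=\|\varphi_n\|^2$, and $\lambda\tr\Sigma_\lambda^{1/2}\le d\sqrt\lambda$ by (F1).
\end{proof}

\subsection{Uniform noise}

\begin{theorem}\label{thm-lower}
There is an absolute constant $C$ such that \eqref{cr} holds for every frame with $\|\varphi_n\|\le1$. Consequently, for all $N\ge d\ge1$,
\[
R(d,N)\ge\frac{12}{\pi^2}\,\frac{\delta^2d^3}{(N+Cd)^2}.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop-one}, Lemma \ref{lem-master} applies with $A_n=\pi^2(1+C\beta_n)/(12\delta^2)$. Taking the trace in Lemma \ref{lem-sum} and using \eqref{Dn} gives $\sum_n\E\beta_n\le d$. Hence
\[
\sum_n\|\varphi_n\|(1+C\,\E\beta_n)^{1/2}\le\sum_n\|\varphi_n\|+Cd .
\]
Let $\lambda\to0$, and use Lemma \ref{lem-pitman} and \eqref{holder}.
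\end{proof}

Since the centroid is consistent, the same lower bound holds for $\E W_N^2$. In particular, no choice of frame removes the factor $d^3$ in \cite{PW}.

\subsection{Other densities with jumps}
Let $f$ be a log-concave density. Let $a$ and $b$ be its limits, from inside, at the left and right ends of its support; the limit at an infinite end is zero. In this subsection $R(d,N)$ refers to noise with density $f$, and $J$ is given by \eqref{J}.

\begin{theorem}\label{thm-jump}
Suppose that $a+b>0$. As $N/d\to\infty$, with $d$ fixed or varying,
\[
\liminf\frac{N^2R(d,N)}{d^3}\ge\frac1J .
\]
If $ab=0$, then $N^2R(d,N)/d^3\to1/J$, and repeated orthonormal bases are asymptotically optimal.
\end{theorem}

\begin{proof}
\emph{Step I.} In the setting of Section \ref{sec-one}, we show that $\Var\ell(y)\to J$ along every sequence of log-concave laws with $\sigma\to0$. Let $e_h^-\le e_h^+$ be the endpoints of $\{f\ge h\}$. Then
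\begin{equation}\label{layer}
\ell(y)=\int_0^{\|f\|_\infty}\big[\log Z(y+e_h^-)-\log Z(y+e_h^+)\big]\,dh .
\end{equation}
Write $y=F^{-1}(U)$, and let $y'$ be an independent copy of $y$. For fixed $U$ and $e$,
\[
Z(y+e)=\E_{y'}f(e+y-y')\longrightarrow Uf(e+)+(1-U)f(e-).
\]
For $h<a$, the point $e_h^-$ is the left end of the support, and the limit at $e=e_h^-$ is $aU$. For $a<h<\|f\|_\infty$, the point $e_h^-$ is interior, and the limit is a positive number independent of $U$. The analogous statements hold for $e_h^+$, with $b(1-U)$ in place of $aU$.

To pass to the limit in \eqref{layer}, let $2w$ be the length of $\{f\ge\|f\|_\infty/2\}$. The set $\{f\ge h/2\}$ contains an open interval of length $w$ on one side of each of the points $e_h^\pm$. By (F2), $(\logit F)'\ge c/\sigma$. So, when $\sigma\le w$,
\begin{align*}
\|f\|_\infty\ge Z(y+e_h^\pm)&\ge\frac h2\min\{F(y)-F(y-w),\,F(y+w)-F(y)\}\\
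&\ge c\,h\,U(1-U).
\end{align*}
By dominated convergence, $\ell(y)$ converges in $L^2$ to $a\log U-b\log(1-U)$ plus a constant. By \eqref{logs}, the limit has variance $J$.

\smallskip\noindent\emph{Step II.} Fix $\eta>0$ and take $\sqrt\lambda=\eta N/d$. By (F1), every leave-one-out law has $\sigma\le\lambda^{-1/2}\to0$. Step I, \eqref{D} and Lemma \ref{lem-little} show that Lemma \ref{lem-master} applies with a deterministic $A_n=J+o(1)$, uniformly over unit-norm frames. Thus $\tr\Sigma_\lambda^{-1/2}\le N(\eta+\sqrt J+o(1))$. Apply \eqref{holder} and let $\eta\to0$.

\smallskip\noindent\emph{Step III.} Suppose that $ab=0$. After a reflection and a translation, $b=0$ and the support starts at $0$. Let $\xi$ be the minimum of $k$ noise variables. Then $k\xi$ converges in law to an exponential variable of rate $a$. It is also stochastically dominated by that variable, because the hazard rate of $f$ is nondecreasing. Hence $k^2\Var\xi\to a^{-2}=1/J$. Measure each coordinate $k=\lfloor N/d\rfloor$ times, and estimate it by the smallest measurement minus $\E\xi$. The risk is $d\Var\xi=(1+o(1))d^3/(JN^2)$.
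\end{proof}

For exponential noise there are no error terms.

\begin{theorem}\label{thm-exp}
Let $f(e)=\exp(-e)$ for $e\ge0$. Every frame satisfies
\[
R(\Phi)\ge d^3\Big(\sum_{n=1}^N\|\varphi_n\|\Big)^{-2}.
\]
If $d$ divides $N$, then $R(d,N)=d^3/N^2$, and a repeated orthonormal basis attains this value.
\end{theorem}

\begin{proof}
In the setting of Section \ref{sec-one}, put $K(t)=\E[e^y;\,y\le t]$, so that $Z(t)=e^{-t}K(t)$. Given $q$, the distribution function of $y$ is $K(\cdot)/K(q)$ on $(-\infty,q]$. Thus $U=K(y)/K(q)$ is uniform on $(0,1)$ given $q$.

For a nondecreasing absolutely continuous function $g$ we have $\E g'(\epsilon)=\E g(\epsilon)-g(0)$. Taking $g=\log K(y+\cdot)$ gives
\[
\ell(y)=1-\E_\epsilon(\log K)'(y+\epsilon)=\E[\,1+\log U\,|\,y\,].
\]
Given $q$, the variable $1+\log U$ has mean $0$ and variance $1$. Therefore
\[
|D(u)|=\big|\E[(u-m(q))(1+\log U)]\big|\le\big(\E\Var(u\,|\,q)\big)^{1/2}.
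\]
Apply Lemma \ref{lem-master} with $A_n=1$, use \eqref{holder}, and let $\lambda\to0$. For $N=kd$, the estimator in Step III above has risk exactly $d/k^2$.
\end{proof}

\section{Exact asymptotics for uniformly distributed measurements}\label{sec-random}

From now on the noise is uniform on $[-\delta,\delta]$.

\begin{theorem}\label{thm-random}
Let $\varphi_1,\dots,\varphi_N$ be independent and uniform on $\mathbb S^{d-1}$. As $d\to\infty$ and $N/d\to\infty$, the mean squared error of the centroid of $Q_N$ is
\[
\E R(\Phi)=(\kappa+o(1))\,\frac{\delta^2d^3}{N^2}.
\]
\end{theorem}

\begin{proof}
By scaling, take $\delta=1/2$. Extend the measurements to an infinite sequence, and use a Gaussian prior with $0<\lambda\le1$. Let $\mathcal F_n$ be generated by the first $n$ pairs $(\varphi_k,q_k)$, and let $\widehat x_n$ and $\Gamma_n$ be the posterior mean and covariance given $\mathcal F_n$. Put
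\[
v_n=\frac{\tr\Gamma_n}d,\qquad w_n=\frac{\tr\Gamma_n^2}d,\qquad r_n=\E v_n .
\]
Then $w_n\ge v_n^2$ and $\E[v_{n+1}|\mathcal F_n]\le v_n$. When we condition on $\mathcal F_n$, we write
\[
X=x-\widehat x_n,\qquad\varphi=\varphi_{n+1},\qquad y=\langle X,\varphi\rangle,\qquad\sigma^2=\varphi^T\Gamma_n\varphi .
\]
Note that $\E_\varphi\sigma^2=v_n$.

\smallskip\noindent\emph{Step I. A preliminary bound.}
Condition on $\mathcal F_n$ and $\varphi$. Let $\psi$ be the integer nearest to the observable quantity $y+\epsilon_{n+1}$. Given $X$, it has mean $y$ and variance at most $|y|$. So $\E[X\psi]=\Gamma_n\varphi$ and $\E\psi^2\le\sigma^2+\sigma$. Linear regression on $\psi$ shows that the new measurement reduces the expected trace by at least $\|\Gamma_n\varphi\|^2/(\sigma^2+\sigma)$.

The moments of the uniform distribution on the sphere give $\E_\varphi\|\Gamma_n\varphi\|^2=w_n$ and $\E_\varphi[\|\Gamma_n\varphi\|^2\sigma^2]\le3w_nv_n$. By the Cauchy--Schwarz and Jensen inequalities,
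\begin{equation}\label{step}
3d\,(r_n-r_{n+1})\ge\E\,\frac{w_n}{v_n+\sqrt{v_n}}\ge\frac{r_n^2}{r_n+\sqrt{r_n}} .
\end{equation}

To start this recursion, write $\varphi_k=g_k/\|g_k\|$ with $g_k$ standard normal. Jensen's inequality over the lengths $\|g_k\|$ and the mean of the inverse Wishart distribution give
\[
\E\tr\Big(\sum_{k\le n}\varphi_k\varphi_k^T\Big)^{-1}\le d\ \E\tr\Big(\sum_{k\le n}g_kg_k^T\Big)^{-1}=\frac{d^2}{n-d-1}.
\]
Comparison with least squares yields $r_{2d+1}\le1/12$. For $n\ge2d+1$, \eqref{step} then implies $r_{n+1}^{-1/2}\ge r_n^{-1/2}+1/(12d)$. Hence, once $N/d$ is large,
\begin{equation}\label{apriori}
r_n\le C(d/N)^2\qquad\text{for all } n\ge N/2 .
\end{equation}

This bound is uniform in $\lambda$, so $\E R(\Phi)<\infty$ by Fatou's lemma. By Lemma \ref{lem-pitman} and dominated convergence, we may fix $\lambda=\lambda(d,N)$ so small that $d\,r_N/\E R(\Phi)\to1$. It remains to prove that $(N/d)^2r_N\to G^{-2}$.

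\smallskip\noindent\emph{Step II. Choice of a good time.}
Fix $0<\gamma<1/2$. By \eqref{apriori}, each of the intervals $[(1-\gamma)N,N]$ and $[N,(1+\gamma)N]$ contains an integer $n$ with $r_n-r_{n+1}\le C_\gamma d^2/N^3$. Since $r_n$ is nonincreasing and $\gamma$ is arbitrary, it suffices to prove $(n/d)^2r_n\to G^{-2}$ for such $n$. Put
\[
t=d/n,\qquad S=\sqrt{v_n}/t,\qquad S'=\sqrt{v_{n+1}}/t .
\]
Then $t\to0$, and \eqref{step} gives
\begin{equation}\label{good}
\E\Big[\frac{w_n}{v_n^2}\cdot\frac{S^3}{1+tS}\Big]\le C_\gamma .
\end{equation}
In particular $\E[S^2;\,S>L]\le C_\gamma(L^{-1}+t)$ for every $L$. So it is enough to show that $S\to1/G$ in probability.

For fixed $L>1$, consider the event
\[
\mathcal A=\{1/L\le S\le L,\ \ w_n\le\sqrt d\,v_n^2\}.
\]
By \eqref{good}, the probability that the first condition holds and the second fails tends to zero.

\smallskip\noindent\emph{Step III. The influence of a fresh measurement.}
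Let $B=\langle\partial_{n+1}\widehat x_{n+1},\varphi\rangle$. In the notation of Section \ref{sec-one}, $B=m'(q)$ with $u=y$ and $q=y+\epsilon_{n+1}$. It is nonnegative, since the conditional mean on an interval increases as the interval moves to the right. We claim that for every bounded uniformly continuous function $g$, uniformly on $\mathcal A$,
\begin{align}
t^{-1}\E[B\,g(S')\,|\,\mathcal F_n]&=G\,S\,g(S)+o(1),\label{claim1}\\
\E[g(S')\,|\,\mathcal F_n]&=g(S)+o(1).\label{claim2}
\end{align}
To prove this, fix any sequence of posteriors for which $\mathcal A$ holds. Let $X'$ be an independent copy of $X$. By (F3) and the definition of $\mathcal A$,
\begin{equation}\label{shell}
\frac{\Var\|X\|^2}{(dv_n)^2}\le Cd^{-1/4},\qquad
\frac{\E\langle X,X'\rangle^2}{(dv_n)^2}\le d^{-1/2},\qquad
\frac{\|\Gamma_n\|_{\rm op}}{dv_n}\le d^{-1/4}.
\end{equation}
By (F4), the law of $y/\sqrt{v_n}$ given $\varphi$ converges in probability to that of a standard normal variable $\zeta$. Since $v_n\to0$, formula \eqref{ell} shows that $(y/\sqrt{v_n},\ell(y))$ converges in the same sense to $(\zeta,\logit\Psi(\zeta))$. We have $\|y\|_{L^4}\le C\sigma$, $\|\ell(y)\|_{L^2}\le\pi/\sqrt3$ and $\E_\varphi\sigma^2=v_n$. These bounds give uniform integrability, first in $y$ and then in $\varphi$. Therefore
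\begin{equation}\label{meanB}
\frac{\E[B\,|\,\mathcal F_n]}{\sqrt{v_n}}=\frac{\E[\,y\,\ell(y)\,|\,\mathcal F_n]}{\sqrt{v_n}}\longrightarrow\E[\zeta\logit\Psi(\zeta)]=G,
\end{equation}
where the last equality is Gaussian integration by parts.

Next we show that $S'$ is close to $S$. The new measurement conditions $X$ on a slab of mass $Z=Z(q)$. By Cauchy--Schwarz, this changes $\E\|X\|^2$ by at most $(\Var\|X\|^2/Z)^{1/2}$, and the new mean has squared norm at most $\|\Gamma_n\|_{\rm op}/Z$. So \eqref{shell} gives
\[
|v_{n+1}/v_n-1|\le Cd^{-1/8}/Z .
\]
Thus $S'-S\to0$ uniformly on the event $\{Z>z\}$, where $z=d^{-1/16}$.

The complementary event is negligible, both with and without the weight $B$. Given $\varphi$, we have $\E(1-Z)\le\E|y-y'|\le2\sigma$, so $\Pr[Z\le z\,|\,\mathcal F_n]\to0$. For the weighted estimate, recall that $Zm'=M'-mZ'$, where now $|M|\le\sigma\sqrt Z$ and $|m|\le\sigma/\sqrt Z$. The set $\{Z\le z\}$ is a union of two half-lines on which $Z$ is monotone. Hence
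\[
\E[B;\,Z\le z\,|\,\mathcal F_n,\varphi]=\int_{\{Z\le z\}}(M'-mZ')\le6\sigma\sqrt z .
\]
Its average over $\varphi$ is $o(t)$. Together with \eqref{meanB}, this proves \eqref{claim1} and \eqref{claim2}.

\smallskip\noindent\emph{Step IV. The limit of $S$.}
Take the trace in Lemma \ref{lem-sum} for the first $n+1$ measurements. These measurements are exchangeable, and $S'$ is a symmetric function of them. Therefore
\begin{equation}\label{exch}
\frac{n+1}d\,\E[B\,g(S')]=\E[(1-\lambda v_{n+1})\,g(S')]=\E g(S')+o(1).
\end{equation}
Let $\nu$ be a weak limit point of the law of $S$ on $[0,\infty)$. Let $g$ be either the constant $1$ or a continuous function with compact support in $(0,\infty)$. We pass to the limit in \eqref{exch}, using Step III on $\mathcal A$, and then let $L\to\infty$.

The complement of $\mathcal A$ does not contribute. On the left side, Lemma \ref{lem-logit} gives $\E[B\,|\,\mathcal F_n]\le CtS$, and $\limsup\E[S;\mathcal A^c]\le C_\gamma/L$ by Step II. On the right side, there is nothing to check for $g=1$. If $g$ vanishes on $[0,s_0]$, we use Step II and the bound $\Pr[S'\ge s_0,\,S<1/L]\le(s_0L)^{-2}$, which follows from $\E[S'^2|\mathcal F_n]\le S^2$. We obtain
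\[
\int(Gs-1)\,g(s)\,d\nu(s)=0 .
\]
The compactly supported functions show that $\nu$ is concentrated on $\{0,1/G\}$. The constant function then shows that $\nu(\{0\})=0$. Thus $S\to1/G$ in probability. Restoring the factor $(2\delta)^2$ gives the constant $4/G^2=\kappa$.
\end{proof}

Since $R(d,N)\le\E R(\Phi)$, Theorems \ref{thm-lower} and \ref{thm-random} prove \eqref{sandwich} and the following statement.

\begin{corollary}
For uniformly distributed frames, as $d\to\infty$ and $N/d\to\infty$,
\[
\limsup\frac{\E R(\Phi)}{R(d,N)}\le\frac{\pi^2}{3G^2}<1.0083 .
\]
\end{corollary}

The remaining factor comes from a single application of Cauchy--Schwarz. At high redundancy, that step is an equality when the posterior law of $\langle x,\varphi_n\rangle$ is logistic. Random frames make this law Gaussian, and the correlation between $\zeta$ and $\logit\Psi(\zeta)$ is $\sqrt3\,G/\pi=0.9959\ldots$. In Theorem \ref{thm-exp} the corresponding extremal law is exponential, and a repeated basis produces it exactly.

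\section{Bounds for adaptive measurements}\label{sec-adapt}

Let $R_{\rm ad}(d,N)$ be the minimax mean squared error when each unit vector $\varphi_n$ may depend on $q_1,\dots,q_{n-1}$. With Gaussian noise this freedom is useless, because the posterior covariance is determined by the vectors used and its trace is smallest for a tight frame. With uniform noise, the shape of $Q_N$ depends on the data, and one can measure in the directions where it happens to be long. The scheme below is a relative of Kakutani's rule of splitting the longest interval \cite{K}.

\begin{theorem}\label{thm-adapt}
For all $d$ and $N$,
\[
R_{\rm ad}(d,N)\ge\frac{12}{\pi^2e^2}\,\frac{\delta^2d^3}{N^2}.
\]
As $d\to\infty$ and $N/d\to\infty$,
\[
R_{\rm ad}(d,N)\le\Big(\frac23+o(1)\Big)\frac{\delta^2d^3}{N^2}.
\]
\end{theorem}

\begin{proof}
\emph{Step I.} We bound the mutual information $I(y;q)$ in the setting of Section \ref{sec-one}. The residue $\rho$ of $q+\delta$ modulo $2\delta$ is uniform and independent of $y$. Given $\rho$, the value of $q$ is determined by the indicators of the events $\{y>\rho+2\delta k\}$, $k\in\mathbb Z$. Let $H$ be the binary entropy function, so that $H'=-\logit$. Subadditivity of entropy and integration by parts give
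\[
I(y;q)\le\frac1{2\delta}\int_\R H(F(t))\,dt=\frac{\Cov(y,\logit F(y))}{2\delta}\le\frac{\pi\sigma}{\sqrt{12}\,\delta}.
\]

Take the prior $N(0,s^2I)$. Under any adaptive rule, the posterior is this Gaussian restricted to an intersection of slabs. So $\sigma\le s$ at every step, by (F1). By the chain rule, the data carry information $I_N\le\pi Ns/(\sqrt{12}\,\delta)$ about $x$. Gaussians maximize entropy at fixed variance, so the Bayes risk is at least $ds^2\exp(-2I_N/d)$. The choice $s=\sqrt{12}\,\delta d/(\pi N)$ proves the lower bound.

\smallskip\noindent\emph{Step II.} Fix $0<\eta<1$. Measure one coordinate repeatedly until its interval of consistent values has length at most $2\delta\eta$, and let $T$ be the number of measurements used. After $k\ge2$ measurements, the length divided by $2\delta$ is a sum of two spacings of $k$ uniform points in $[0,1]$. Hence $\Pr[T>k]=\Pr[\mathrm{Bin}(k,\eta)\le1]$. It follows that $\E T=2/\eta$ and $\Var T\le2/\eta^2$.

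Given the differences of the measurements so far, the relative position of the true coordinate in the current interval is uniform. If the current length is $L$, the next length therefore has density $l/(\delta L)$ for $0<l<L$, and otherwise equals $L$. So the final length has density proportional to $l$ on $(0,2\delta\eta)$. The midpoint of the final interval has mean squared error $(2\delta\eta)^2/24$.

\smallskip\noindent\emph{Step III.} Fix $0<\gamma<1/4$. First measure each coordinate $\lfloor\gamma N/d\rfloor$ times. By Example \ref{ex-basis}, this gives a reserve estimate with risk at most $C\gamma^{-2}\delta^2d^3/N^2$. Then apply Step II to each coordinate in turn, using fresh measurements and $\eta=2d/((1-2\gamma)N)$. By Chebyshev's inequality, this needs more than $(1-\gamma)N$ measurements with probability at most $1/(2\gamma^2d)$. In that event, which is independent of the reserve estimate, stop and output the reserve estimate. Otherwise output the midpoints. For every $x$, the risk is at most
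\[
\Big(\frac2{3(1-2\gamma)^2}+\frac C{\gamma^4d}\Big)\frac{\delta^2d^3}{N^2}.
\]
Let $d\to\infty$ and then $\gamma\to0$.
\end{proof}

\begin{example}
Fix $\delta$ and a target mean squared error $\varepsilon^2$, and let $d\to\infty$. Count measurements in units of $\delta d^{3/2}/\varepsilon$. A repeated orthonormal basis needs $1.414\ldots$ units, and a random frame needs $1.107\ldots$ units. No fixed frame succeeds with fewer than $1.102\ldots$ units. Adaptive measurements succeed with $0.816\ldots$ units, and cannot succeed with fewer than $0.405\ldots$ units.
\end{example}

\end{document}
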